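# Conservative Policy Optimization without Resets via Stopped Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets an agent assess new policies on data collected by a trusted baseline. Existing guarantees for conservative policy optimization need episodes and a bound on the Rényi divergence between whole trajectories, and that divergence grows without limit in a continuing task. We study a single trajectory of a Markov decision process with an arbitrary state space and mixing time $\tau$, and assume overlap only between single actions. We determine the minimax price of the conservative constraint, up to logarithmic factors, at every conservative level. For high-dimensional policy classes, we show that finding an $\varepsilon$-optimal policy takes $\tilde\Theta(\varepsilon^{-2-\tau D_{1+\lambda}})$ steps. Here $D_{1+\lambda}$ is a one-step Rényi divergence whose order solves $\lambda=1/(1+\tau D_{1+\lambda})$. In particular, no algorithm keeps the episodic regret $\tilde{\mathcal O}(d\sqrt T)$. The upper bounds come from an estimator that multiplies importance weights backwards in time until they cross a boundary.

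## 1 Introduction

Policy optimization (PO) searches a class of policies for one with high reward, without modelling the environment. When learning happens on a running system, there is usually a baseline policy already in place, and the agent must not earn much less than the baseline would. Systems such as warehouses and recommendation services are also never reset, so the agent has only one trajectory to learn from.

Wu et al. (2016) showed that keeping a fraction $1-\alpha$ of the baseline's reward $\mu_b$ costs a regret of order $K/(\alpha\mu_b)$ in a $K$-armed bandit. Garcelon et al. (2020) treated tabular average-reward problems. Azize and Gaizi (2021), followed by Daoudi et al. (2023), proposed a model-free method based on the multiple importance sampling (MIS) estimator of Papini et al. (2019). Their analysis is episodic and needs a bounded divergence between trajectories. For continuing tasks, Hu and Wager (2023) studied the evaluation of one policy. They obtained the rate $T^{-1/(2+\tau\zeta)}$ when action probability ratios are at most $e^\zeta$, and showed that it is minimax given only $\tau$ and $\zeta$. Bounded ratios exclude Gaussian policies, and evaluation involves neither exploration nor a constraint.

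In this paper we build an MIS estimator for continuing tasks, use it in conservative algorithms for discrete and compact arm sets, and prove matching lower bounds. With baseline data alone, the estimator replaces $\zeta$ in the Hu–Wager rate by a Rényi divergence of order below two. This gain uses mixing for all actions, whereas they assume it only for the policies being compared. With data from several arms, the estimator attains the optimal price of the constraint. That price can be polynomially smaller than the price of either off-policy or on-policy evaluation alone.

## 2 Preliminaries

### 2.1 The Policy Optimization Problem

We consider a Markov decision process (MDP) with standard Borel state and action spaces. Its transition kernel $\mathcal P$ and mean reward $\bar r$ are unknown, and rewards $r_t$ lie in $[0,1]$. The agent follows one trajectory of $T$ steps from an arbitrary initial distribution. We use a uniform mixing condition of the kind adopted by Even-Dar et al. (2009).

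**Assumption 1.** For a known $\gamma=e^{-1/\tau}\in(0,1)$ and all $s,a,s',a'$, the total variation distance between $\mathcal P(\cdot|s,a)$ and $\mathcal P(\cdot|s',a')$ is at most $\gamma$.

Every stationary policy $\pi$ then has a long-run average reward $\mu(\pi)$. An arm $x\in\mathcal X$ is a known stationary policy, and $\mu^\star=\max_{x\in\mathcal X}\mu(x)$.

### 2.2 Stopped Multiple Importance Sampling Estimation

Fix a law $Q$ on $[0,\infty)$ with mean $1$ and second moment $v\in(1,\infty)$. Let $P(d\omega)=\omega\,Q(d\omega)$.

**Definition 2.** A policy $\pi'$ *covers* $\pi$ if there is a known kernel $\Gamma$ such that, for all $s$,
$$\pi'(\cdot|s)=\int\Gamma(\cdot|s,\omega)\,Q(d\omega),\qquad \pi(\cdot|s)=\int\Gamma(\cdot|s,\omega)\,P(d\omega).$$

The two policies thus run the same sampler on *seeds* $\omega$ with different laws. This device comes from composition theorems in differential privacy (Kairouz et al., 2015; Dong et al., 2022). There are two main examples.

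* **Bounded ratios.** If $\pi\le e^\zeta\pi'$, take $\omega\in\{0,e^\zeta\}$, with $\Gamma(\cdot|s,e^\zeta)=\pi$ and $\Gamma(\cdot|s,0)\propto\pi'-e^{-\zeta}\pi$.
* **Gaussian policies.** Let $\pi'=\mathcal N(m(s),I)$ and $\pi=\mathcal N(m(s)+e(s),I)$, with $\|e(s)\|\le\rho$. Take $\omega=e^{\rho z-\rho^2/2}$ with $z$ standard normal, and $\Gamma=\mathcal N(m+ez/\rho,\ I-ee^\top/\rho^2)$.

For $u\in[0,1]$ define
$$\Lambda(u)=\log\mathbb E_Q\,\omega^{1+u},\qquad \psi(u)=1-u-\tau\Lambda(u).$$
For $u>0$, the Rényi divergence of order $1+u$ between $P$ and $Q$ is $D_{1+u}=\Lambda(u)/u$. The function $\psi$ is concave and decreasing, with $\psi(0)=1$ and $\psi(1)<0$. Its root $\lambda\in(0,1)$ satisfies
$$\lambda=\frac1{1+\tau D_{1+\lambda}}.\tag{1}$$

Suppose that $\pi'$ covers the arm $x$. A *block* consists of $H=\lceil\tau\log T\rceil+1$ consecutive steps of one of these two policies. For each step we draw a seed from its conditional law given the state and the action. The seeds are then i.i.d., with law $Q$ under $\pi'$ and law $P$ under $x$, whatever the MDP.

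Number the seeds backwards, so that $\omega_1$ belongs to the last step, and let $r$ be the last reward. For parameters $M>1$ and $B\ge1$, set $W_0=1$ and
$$W_j=\omega_1\cdots\omega_j,\qquad b_j=\min\{\gamma^j,1/B\},\qquad \sigma=\min\{j\ge0:W_j\ge Mb_j\}\wedge H.$$
Call the block *early* if $\sigma<H$ and $\gamma^\sigma>1/B$. Given $n$ blocks of $\pi'$ and $n'$ blocks of $x$, the *stopped MIS estimator* is
$$\hat\mu(x)=\frac1n\sum_{\text{blocks of }\pi'}\min\{W_\sigma,M\}\,r\,\mathbb 1\{\text{not early}\}+\frac1{n'}\sum_{\text{blocks of }x}r\,\mathbb 1\{\text{early}\}.\tag{2}$$

Stopping at depth $\sigma$ leaves older actions uncorrected, which costs at most $\gamma^\sigma$. When that cost is too large, on-policy data take over. Data-dependent cutting of weight products also appears in temporal-difference learning (Yu et al., 2018), and the truncation at $M$ follows Papini et al. (2019).

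**Lemma 3.** Let $\mathcal E(M,B)=\min_{0\le u\le\lambda}M^{-u}B^{-\psi(u)}$. For any $L>0$, with probability at least $1-4e^{-L}$,
$$|\hat\mu(x)-\mu(x)|\le4vH\,\mathcal E(M,B)+\frac{ML}n+\frac{BL}{n'}+\frac3T.$$
If $B=1$, no blocks of $x$ are needed and the third term is absent.

## 3 Problem Formalization

**Assumption 4.** The baseline $x_b$ is an arm, its value $\mu_b$ is known, and it covers every arm.

Let $x_t$ be the arm played at step $t$. The conservative constraint of Azize and Gaizi, at level $\alpha\in[0,1]$, is
$$\sum_{i=1}^t\mu(x_i)\ge(1-\alpha)\,t\mu_b\qquad\text{for all }t\le T.\tag{3}$$
Without resets, every change of policy causes a transient. The next lemma relates (3) to the rewards actually earned.

**Lemma 5.** Suppose that the play consists of at most $S$ runs of stationary policies $\pi_t$. Then $\sum_{t\le T}(r_t-\mu(\pi_t))$ is within $S/(1-\gamma)$ of a mean-zero martingale with increments bounded by $2/(1-\gamma)$.

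If such a learner satisfies (3) with probability $1-1/T$, then
$$\mathbb E\sum_{t=1}^Tr_t\ge(1-\alpha)T\mu_b-A,\tag{4}$$
with allowance $A=1+S/(1-\gamma)$. Our algorithms satisfy (3) and use few runs. Our lower bounds assume at most (4), and they allow the learner to choose actions in any way.

The objective is a high-probability bound on
$$\mathrm{Regret}(T)=T\mu^\star-\sum_{t=1}^Tr_t.$$

## 4 Algorithms

Suppose first that there are $K$ arms besides the baseline. We use successive elimination (Even-Dar et al., 2006). Each phase starts with the baseline, which supplies both off-policy data and budget. The budget then pays for the on-policy part of (2). Write $B_N=\max\{1,\ \alpha\mu_bN/(10K)\}$.

**Algorithm 1: Conservative elimination**

Set $L=\log(8KT/\delta)$ and $\mathcal C=\mathcal X$. Initially the flag *safe* is off. For $\varepsilon=1/8,1/16,\dots$, until step $T$:

1. If *safe* is off:
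   * Take the least real $N\ge2/\varepsilon$ with $16vH\,\mathcal E(\varepsilon N,B_N)\le\varepsilon$.
   * Play $\lceil4LN\rceil$ blocks of the baseline.
   * If $B_N>1$, play $\lceil4LB_N/\varepsilon\rceil$ blocks of each arm in $\mathcal C\setminus\{x_b\}$.
   * Estimate these arms by (2) with $(M,B)=(\varepsilon N,B_N)$, and put $\hat\mu(x_b)=\mu_b$.
2. If *safe* is on, play $\lceil8L/\varepsilon^2\rceil$ blocks of each arm in $\mathcal C$. Estimate each arm by the average of the last rewards of its blocks.
3. Let $\hat\mu^\star=\max_{\mathcal C}\hat\mu$. Remove from $\mathcal C$ the arms with $\hat\mu(x)<\hat\mu^\star-2\varepsilon$.
4. If $\hat\mu^\star\ge\mu_b+3\varepsilon$, turn *safe* on.

When there are too many arms to try each one, we evaluate a finite subset $\tilde{\mathcal X}$ entirely off-policy.

**Algorithm 2: Conservative improvement step**

The inputs are an arm $x$ that covers all of $\tilde{\mathcal X}$, and an integer $n$ with $L<n\le T/H$, where $L=\log(8|\tilde{\mathcal X}|T/\delta)$.

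1. Play $n$ blocks of $x$.
2. Estimate every arm of $\tilde{\mathcal X}$ by (2) with $B=1$ and $M=(n/L)^{1/(1+\lambda)}$.
3. Put $\varepsilon_n=8vH(L/n)^{\lambda/(1+\lambda)}$. Return the arm with the highest estimate if that estimate is at least $\mu_b+\varepsilon_n$. Otherwise return $x_b$.

## 5 Regret Analysis

Constants, and the meaning of "large $T$", depend only on $Q$ and $\gamma$. The notation $\tilde{\mathcal O}$ also hides logarithmic factors. Proofs are in the Appendix.

### 5.1 Discrete arm set

For $B\ge1$, define the *price*
$$\Pi(T,B)=\min_{0\le u\le\lambda}\left(T\,B^{-\psi(u)}\right)^{1/(1+u)}.\tag{5}$$
For $c\ge1$ it satisfies $\Pi(T,B)/c\le\Pi(T,cB)\le\Pi(T,B)$.

**Theorem 6.** Under Assumptions 1 and 4, for every $\alpha\in[0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies (3) and
$$\mathrm{Regret}(T)\le\tilde{\mathcal O}\left(\sqrt{KT}+\Pi\Big(T,\,1+\frac{\alpha\mu_bT}K\Big)\right).$$
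For $\delta\le1/T$ it also satisfies (4), with $A=\mathcal O(K\log T)$.

**Theorem 7.** Let $T$ be large, $K\ge1$, $\alpha\in[0,1]$ and $A\ge0$. Suppose that
$$\Pi_0:=\Pi\Big(T,\,1+\frac{\alpha T+A}K\Big)\ge\sqrt{KT}\log^6T.$$
Then there are a baseline and $K$ arms covered by it with the following property. Take any learner that satisfies (4) in all MDPs obeying Assumption 1 with $\mu_b=1/2$. In one of these MDPs,
$$\mathbb P\left(\mathrm{Regret}(T)\ge\Pi_0/\log^5T\right)\ge1/2.$$

The price in Theorem 6 is therefore optimal in $T$, $K$ and $\alpha$, up to logarithms, whenever it is the leading term. Regret of order $\sqrt T$ is unavoidable even when the rewards are fair coins. So for fixed $K$, the minimax regret is $\tilde\Theta(\sqrt T+\Pi(T,1+\alpha T))$, uniformly over $\alpha\in[0,1]$.

The optimality condition for (5), computed in Appendix D, gives three regimes.

* If $B\ge T^{1/(2+\tau\Lambda'(0))}$, then $\Pi=T/B$. This is the bandit price $K/(\alpha\mu_b)$, so importance sampling cannot reduce it.
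* If $B\le T^{1/((1+\lambda)(1+\tau\Lambda'(\lambda)))}$, then $\Pi=T^{1/(1+\lambda)}$. The budget is too small to help.
* Between these thresholds, $\Pi$ is smaller than both expressions.

### 5.2 Compact arm set

**Assumption 8.** The set $\mathcal X$ is a compact subset of $[-D,D]^d$, and $\mu$ is Lipschitz in $\|\cdot\|_1$ with a known constant.

Take for $\tilde{\mathcal X}$ a net that approximates $\mu$ to within $1/T$. Then $L=\tilde{\mathcal O}(d)$.

**Theorem 9.** Under Assumptions 1, 4 and 8, each of the following holds with probability at least $1-\delta$.

(a) One call of Algorithm 2 with $x=x_b$, lasting $\tilde{\mathcal O}(d\,\varepsilon^{-2-\tau D_{1+\lambda}})$ steps, returns an arm of value at least $\max\{\mu_b,\mu^\star-\varepsilon\}$.

(b) Suppose also that the arms cover one another. Start from $x_b$ with $n=\lceil2L\rceil$, and repeatedly call Algorithm 2 on its own output, doubling $n$ each time. Then (3) holds with $\alpha=0$, and
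$$\mathrm{Regret}(T)\le\tilde{\mathcal O}\left(d^{\lambda/(1+\lambda)}\,T^{1/(1+\lambda)}\right).$$

**Theorem 10.** For large $T$, there is an arm set with $d=\lceil\log_2(T+1)\rceil$ that has the following property. For every learner, conservative or not, there is an MDP satisfying Assumptions 1, 4 and 8, with $D=1$ and Lipschitz constant $1$, in which
$$\mathbb P\left(\mathrm{Regret}(T)\ge T^{1/(1+\lambda)}/\log^2T\right)\ge1/2.$$
Likewise, for every procedure that outputs a stationary policy $\hat\pi$ after at most $T/2$ steps, there is such an MDP in which
$$\mathbb P\left(\mu^\star-\mu(\hat\pi)\ge T^{-\lambda/(1+\lambda)}/\log^2T\right)\ge1/2.$$

By (1), $(1+\lambda)/\lambda=2+\tau D_{1+\lambda}$. The exponent in Theorem 9(a) is therefore exact: in the worst case, no exploration strategy learns polynomially faster than one that only watches the baseline. Since $\lambda<1$, a regret bound of the form $\tilde{\mathcal O}(\mathrm{poly}(d)\sqrt T)$ is impossible for every $\tau>0$ and every $Q$.

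## 6 Example

For Gaussian policies, $\Lambda(u)=u(1+u)\rho^2/2$. With $c=\tau\rho^2/2$, the optimal exponent of $1/\varepsilon$ is
$$2+\tau D_{1+\lambda}=\tfrac12\left(3+c+\sqrt{c^2+6c+1}\right)<c+3.$$
The usual analysis of a fixed window of length $j$ balances bias $\gamma^j$ against variance $v^j$, and gives the exponent $2+2c$. For large $c$, stopping needs roughly the square root of that number of samples.

Now take $c=1$, fixed $K$ and $\alpha T=T^\beta$. Minimizing (5) gives the minimax regret, up to logarithms:

| Budget exponent | Regret |
|---|---|
| $\beta\le1/4$ | $T^{1/\sqrt2}$ |
| $1/4\le\beta\le1/3$ | $T^{2\sqrt{\beta(1-2\beta)}}$ |
| $1/3\le\beta\le1/2$ | $T^{1-\beta}=1/\alpha$ |
| $\beta\ge1/2$ | $\sqrt T$ |

The lower bound already holds for the baseline $\mathcal N(0,1)$ and the single alternative $\mathcal N(\rho,1)$. These two arms cover each other, so the exponent of $T$ in Theorem 9(b) is optimal for Gaussian policies at $\alpha=0$.

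## 7 Conclusion

We have determined the price of conservative exploration in continuing tasks for discrete arm sets, and the sample complexity exponent for compact ones. Both are set by the mixing time and the one-step Rényi divergences, and stopped MIS attains both.

One case remains open. For high-dimensional classes and constant $\alpha>0$, we only place the regret exponent between $1/(1+\lambda)$ and $(1+\lambda)/(1+2\lambda)$. The upper value comes from committing to the output of Theorem 9(a). Our algorithms also need to know $\gamma$, and Algorithm 2 searches a net whose size is exponential in $d$.

# Appendix

## A Proof of Lemmas 3 and 5

### Lemma 3

Write $\mathbb E_P$ and $\mathbb E_Q$ for expectations over i.i.d. seeds, and $\mathcal E=\mathcal E(M,B)$.

**The boundary.** For $u\in[0,\lambda]$ we have $1-u=\tau\Lambda(u)+\psi(u)$, and both terms are nonnegative. Hence $b_j^{1-u}\le e^{-j\Lambda(u)}B^{-\psi(u)}$. Also $\mathbb E_PW_j^u=e^{j\Lambda(u)}$. Applying $\min\{a,b\}\le a^{1-u}b^u$ and optimizing over $u$ gives
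$$\mathbb E_P\min\{b_j,W_j/M\}\le\mathcal E\qquad(j\ge0).$$
On $\{\sigma=j<H\}$ this minimum equals $b_j$. Therefore
$$\mathbb E_P[b_\sigma;\ \sigma<H]\le H\mathcal E.\tag{6}$$

The sequence $W_j$ is a $Q$-martingale. So $W_\sigma\,dQ^{\otimes H}$ is a probability measure, and it gives $(\sigma,\omega_1,\dots,\omega_\sigma)$ the same law as $P^{\otimes H}$ does. On $\{\sigma\ge j\}$ we have $W_{j-1}<Mb_{j-1}$, and $\mathbb E_P\omega_j=v$. Thus
$$\mathbb E_Q[W_\sigma^2;\ \sigma\ge1]=\mathbb E_P[W_\sigma;\ \sigma\ge1]\le v\sum_{j=1}^H\mathbb E_P[W_{j-1};\ \sigma\ge j]\le vHM\mathcal E.\tag{7}$$
If $\sigma=0$, then $B\ge M>1$ and the block is early.

**Forgetting.** Let $g_s(\omega)$ be the mean of $r$ given all the seeds and the initial state $s$ of the block. Given the seeds, actions are drawn from $\Gamma$ under either policy. So $g_s$ is the same function for both.

Define $F_0=\bar r$ and
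$$F_j(s,a)=\iint F_{j-1}(s',a')\,\Gamma(da'|s',\omega_j)\,\mathcal P(ds'|s,a).$$
The function $F_j$ depends on the seeds only through $\omega_1,\dots,\omega_j$. By Assumption 1, its oscillation is at most $\gamma^j$. For $j<H$, the number $g_s(\omega)$ is an average of values of $F_j$. It therefore lies in an interval of length $\gamma^j$ determined by $\omega_1,\dots,\omega_j$ alone.

Taking $j=H-1$ gives $|g_s-g_{s'}|\le1/T$. Fix a state $s_0$ and put $g=g_{s_0}$. Averaging $s$ over the stationary law of $x$ gives $|\mathbb E_Pg-\mu(x)|\le1/T$.

**Bias.** Condition on the history before a block. Whether the block is early is determined by the stopped seeds. By the interval property, $\mathbb E_Q[W_\sigma g_s;\text{ not early}]$ differs from $\mathbb E_P[g;\text{ not early}]$ by at most
$$\frac1T+\mathbb E_P[\gamma^\sigma;\ \sigma<H,\text{ not early}]\le\frac1T+H\mathcal E.$$
The inequality uses (6) and the fact that $\gamma^\sigma=b_\sigma$ on this event. By (7), truncation at $M$ adds at most $vH\mathcal E$. Each term of the second sum in (2) has conditional mean within $1/T$ of $\mathbb E_P[g;\text{ early}]$.

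**Deviations.** Consider $n$ martingale differences bounded by $c$, with conditional variances at most $V$. Since $e^z\le1+z+z^2$ on $[-1,1]$, their average is at most $V/c+cL/n$ in absolute value, with probability at least $1-2e^{-L}$.

For the first sum in (2), take $c=M$ and $V=vHM\mathcal E$. For the second, take $c=B$ and $V=BH\mathcal E$. This value of $V$ is valid by (6), because $b_\sigma=1/B$ on early blocks. Adding all the terms and using $v\ge1$ proves the lemma. ∎

### Lemma 5

Let $\mathcal P_\pi$ and $\bar r_\pi$ be the state kernel and mean reward under $\pi$. The function $U_\pi=\sum_{j\ge0}(\mathcal P_\pi^j\bar r_\pi-\mu(\pi))$ has oscillation at most $1/(1-\gamma)$. The variables
$$r_t-\mu(\pi_t)+U_{\pi_t}(s_{t+1})-U_{\pi_t}(s_t)$$
are martingale differences bounded by $2/(1-\gamma)$. The terms in $U$ telescope within each run. ∎

## B Proof of Theorem 6

A completed phase lasts at least $16/\varepsilon$ steps. Hence $3/T\le\varepsilon/4$ in every completed phase. There are at most $\log_2T$ phases and at most $(K+1)\log_2T$ runs.

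Apply Lemma 3 in step 1. In step 2, apply the Azuma–Hoeffding inequality, noting that each last reward has conditional mean within $1/T$ of $\mu(x)$. With probability at least $1-\delta/2$, every estimate is accurate to within the $\varepsilon$ of its phase. We work on this event.

**Gaps.** An optimal arm is never removed, and every surviving arm has gap at most $4\varepsilon$. If *safe* stays off, the baseline also has gap at most $4\varepsilon$. So every arm played during a phase has gap at most $8\varepsilon$, where $\varepsilon$ is now the parameter of that phase. This includes the first phase.

**The constraint.** When *safe* is turned on, all survivors have value at least $\hat\mu^\star-3\varepsilon\ge\mu_b$. From then on, the slack in (3) cannot decrease.

In an earlier phase, the baseline blocks come first and add at least $4\alpha\mu_bHLN$ to the slack. Other arms are played only if $B_N>1$. They remove at most
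$$8\varepsilon\cdot KH\cdot\frac{5LB_N}\varepsilon=4\alpha\mu_bHLN.$$
This proves (3). Lemma 5 then gives (4).

**Regret of the other arms.** If $N>2/\varepsilon$, continuity and the minimality of $N$ give
$$\varepsilon=16vH\,\mathcal E(\varepsilon N,B_N).\tag{8}$$
Taking $u=0$ yields $B_N\le16vH/\varepsilon$. The same bound is immediate if $N=2/\varepsilon$. In either kind of phase, the gaps of the non-baseline steps therefore sum to
$$\mathcal O\left(\min\{T\varepsilon,\ KvH^2L/\varepsilon\}\right)=\mathcal O\left(H\sqrt{vKLT}\right).$$

**Regret of the baseline.** Put $N'=\min\{N,T\}$. The gaps of the baseline steps in a phase sum to at most $40HL\,\varepsilon N'$. If $N=2/\varepsilon$, then $\varepsilon N'\le2$.

Otherwise, (8) and the monotonicity of $\mathcal E$ give, for every $u\in[0,\lambda]$,
$$(\varepsilon N')^{1+u}\le16vH\,N'B_{N'}^{-\psi(u)}\le16vH\,TB_T^{-\psi(u)}.$$
The last step holds because $N\mapsto NB_N^{-\psi(u)}$ is nondecreasing when $\psi(u)\le1$. Consequently,
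$$\varepsilon N'\le16vH\,\Pi(T,B_T)\le176\,vH\,\Pi(T,1+\alpha\mu_bT/K).$$

Summing over phases bounds $\sum_t(\mu^\star-\mu(x_t))$ as claimed. The number of runs is at most $\min\{T,(K+1)\log_2T\}$. By Lemma 5 and Azuma–Hoeffding, $\mathrm{Regret}(T)$ exceeds this sum by at most $\tilde{\mathcal O}(\sqrt{KT})$, with probability at least $1-\delta/2$. ∎

## C Proof of Theorem 9

In Algorithm 2,
$$\mathcal E(M,1)=M^{-\lambda}=ML/n=(L/n)^{\lambda/(1+\lambda)}.$$
By Lemma 3 and a union bound, with probability at least $1-\delta/2$, all estimates in all completed calls have error at most $\varepsilon_n$. On this event, the returned arm has value at least $\mu_b$. Its gap is at most $2\varepsilon_n+1/T$, whichever way the test in step 3 goes.

Taking $n=\lfloor T/H\rfloor$ and using (1) proves (a).

For (b), the first call costs at most $\min\{T,3HL\}$. The call that follows one with $n$ blocks costs at most $2nH(2\varepsilon_n+1/T)$. Summing over the doubling values $n\le T/H$ and applying Lemma 5 gives the bound. ∎

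## D Proof of Theorems 7 and 10

We hide a small reward behind action sequences that are much more likely under one arm than under the baseline. Concealing latent states in rich observations follows the approach of Sekhari et al. (2021). The use of the constraint to limit information follows Wu et al. (2016) and Müller et al. (2025).

All asymptotic statements below are for $T\to\infty$, uniformly in the learner and in $K,\alpha,A,B$.

### D.1 The length of the sequences

**Lemma 11.** Let $B\ge1$, and suppose that $M:=\Pi(T,B)\ge\sqrt T$. There is an integer $h\asymp\log T$ such that
$$\theta=\min\{\gamma^h,1/B\},\qquad p=P^{\otimes h}(W_h\ge M\gamma^h),\qquad q=Q^{\otimes h}(W_h\ge M\gamma^h)$$
satisfy
$$T\theta p\gtrsim\frac M{\sqrt{\log T}},\qquad T\theta^2q\lesssim1,\qquad\frac qp\lesssim\frac{T\sqrt{\log T}}{M^2}.\tag{9}$$

*Proof.* Let $u$ attain the minimum in (5). It also minimizes over $[0,\lambda]$ the convex function
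$$u'\mapsto-u'\log M-\psi(u')\log B,$$
and the minimum is $\log(M/T)$.

Put $h_0=\log M/(1/\tau+\Lambda'(u))$ and $h=\lceil h_0\rceil$. Since $\sqrt T\le M\le T$, we have $h\asymp\log T$. The derivative of the convex function at $u$ is
$$-\log M+(1+\tau\Lambda'(u))\log B=(1+\tau\Lambda'(u))\log(B\gamma^{h_0}).$$
So one of three cases holds:

* $B\gamma^{h_0}=1$;
* $B\gamma^{h_0}>1$, so that $u=0$ and $\psi(u)=1$;
* $B\gamma^{h_0}<1$, so that $u=\lambda$ and $\psi(u)=0$.

In each case, $\theta\gamma^{h(\psi(u)-1)}\asymp B^{-\psi(u)}$.

Tilt each seed to the law $\tilde P(d\omega)=\omega^ue^{-\Lambda(u)}P(d\omega)$. With $X=\log(W_h/(M\gamma^h))$,
$$p=\chi\,M^{-u}\gamma^{h(\psi(u)-1)},\qquad\text{where }\chi=\tilde{\mathbb E}[e^{-uX};\ X\ge0]\le1.$$
It follows that $\theta p\asymp\chi M/T$.

Under the tilt, $\log\omega$ has mean $\Lambda'(u)$, so $0\le\tilde{\mathbb E}X\lesssim1$. If $\omega$ is constant under $P$, this already gives $\chi\gtrsim1$. Otherwise, the variance of $\log\omega$ is bounded below and its third absolute moment is bounded above, uniformly over $u\in[0,\lambda]$. Here we use $\lambda<1$ and $v<\infty$. By the Berry–Esseen theorem, $\tilde P(0\le X\le C)\gtrsim h^{-1/2}$ for a sufficiently large constant $C$. Hence $\chi\gtrsim h^{-1/2}$ in both cases, which proves the first bound in (9).

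Finally, $q\le p/(M\gamma^h)\le p/(M\theta)$. This gives $T\theta^2q\le T\theta p/M\lesssim1$ and $q/p\le1/(M\theta p)$, which prove the other two bounds. ∎

### D.2 The arms

Let $K\le T$ and $J=hT^4$. Each state contains a *context* $c\in\{1,\dots,J\}$, drawn afresh and uniformly at every step. Actions lie on the circle $[0,1)$, with addition modulo $1$.

Let $w$ be the nondecreasing quantile function of $Q$. The baseline is uniform. Arm $x\in\{1,\dots,K\}$ has density $a\mapsto w(a-f_x(c))$, for a table $f_x$ chosen below. In every state this density has law $Q$ under the baseline. The baseline therefore covers $x$: take for $\Gamma$ the conditional law of a uniform action given the value of the density.

A *window* $y$ is a sequence of $h$ context–action pairs. It is *marked* if its contexts are distinct, the first is at most $J/h$, and all the others exceed $J/h$. This event has probability $\kappa\asymp1/h$. Along a trajectory, marked windows never overlap. Define
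$$\phi_x(y)=\mathbb 1\Big\{y\text{ is marked and }\prod_{i=1}^hw(a_i-f_x(c_i))\ge M\gamma^h\Big\},\qquad\Phi=\sum_{x=1}^K\phi_x.$$
Write $E_x$ and $E_b$ for expectations over a window generated by arm $x$ and by the baseline. Then $E_x\phi_x=\kappa p$ and $E_b\phi_x=\kappa q$.

We claim that the tables can be chosen so that
$$\sup_y\Phi(y)\le m:=6(Kq+1)+4h\log J,\qquad\frac1K\sum_xE_x\Phi\le4\kappa(p+Kq).\tag{10}$$
Draw all table entries independently and uniformly. For $x'\ne x$, the mean of $E_x\phi_{x'}$ is $\kappa q$. By Markov's inequality, the second bound holds with probability at least $3/4$.

For the first bound, divide the circle into $J$ equal cells. Fix $h$ distinct contexts and $h$ cells, with right endpoints $e_i$. The variables $U_i=e_i-f_x(c_i)$ are independent and uniform. Unless some $U_i<1/J$, every choice of actions in these cells satisfies $w(a_i-f_x(c_i))\le w(U_i)$ for all $i$. So the probability that $\phi_x=1$ for some such choice is at most $q+h/J$, independently over $x$.

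The number of such arms has mean at most $Kq+1$. By the Chernoff bound, it exceeds $m$ with probability at most $2^{-m}$. A union bound over at most $J^{2h}$ choices leaves a failure probability below $1/4$. This proves (10).

For $K=1$ we may simply take $f_1=0$. With the lognormal $Q$, the normal quantile map then turns the two arms into $\mathcal N(0,1)$ and $\mathcal N(\rho,1)$.

### D.3 The MDPs

Let $G$ be a measurable function from windows to $[-1,1]$ that vanishes on unmarked windows. In the *game $G$*, the learner sees independent uniform contexts and chooses actions. Given everything before it, the reward at step $t$ is Bernoulli with mean
$$\frac12+\frac\theta8\big(G(y_t)-E_bG\big).\tag{11}$$
Here $y_t$ is the window of steps $t-h,\dots,t-1$, and $G(y_t)=0$ for $t\le h$. We now realize this game by MDPs.

Maintain a list $\ell$ of at most $h$ context–action pairs, initially empty. After each step, with probability $\gamma$, append the current pair and drop the oldest one if necessary. Otherwise, empty the list.

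Identify lists with points of the circle through a Borel bijection. For a *key* $k:\{1,\dots,J\}\to[0,1)$, let the state be $(c,\ \ell+k(c))$. Let the reward be Bernoulli with mean
$$\frac12+\frac\theta8\big(\gamma^{-h}G(\ell)-E_bG\big),$$
where $G=0$ on lists shorter than $h$. This mean lies in $[1/4,3/4]$ because $\theta\le\gamma^h$.

For each key, the state determines $\ell$, so this is an MDP. All its transition laws share a component of mass $1-\gamma$, so Assumption 1 holds. In stationarity the list is full with probability $\gamma^h$. Hence
$$\mu_b=\frac12,\qquad\mu(x)=\frac12+\frac\theta8(E_xG-E_bG).\tag{12}$$

Now draw the entries of the key independently and uniformly. Until a context repeats, the second coordinates of the states are independent uniform noise. Replace them by such noise throughout. This changes the law of the interaction by at most $T^2/J\le T^{-2}$ in total variation.

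After this replacement, a reward depends on the emptying coins only if $y_t$ is marked. In that case it depends only on whether the $h$ coins of that window all kept the list. Marked windows are disjoint, so these coins are independent of the observed past. Averaging over them gives exactly (11).

Thus, averaged over keys, the MDP is within total variation $T^{-2}$ of the game $G$. An event of probability $1-o(1)$ in the game has probability at least $1/2$ in the MDP for some key.

Finally, take $G_0$ with values in $[-1,0]$, and put $G_x=G_0+\phi_x$. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the two games, and let $V_x=\sum_t\phi_x(y_t)$. The conditional reward means lie in $[1/4,3/4]$ and differ by $\theta(\phi_x(y_t)-\kappa q)/8$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\theta^2(\mathbb E_0V_x+T\kappa q).\tag{13}$$

### D.4 Proof of Theorem 7

Apply Lemma 11 with $B=(1+(\alpha T+A)/K)\log^3T$. Then
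$$M\ge\Pi_0/\log^3T\ge\sqrt{KT}\log^3T.$$
In particular $K\le T$. By (9), $Kq=o(p)$, and therefore $m\asymp\log^2T$.

Take $G_0=-\Phi/m$. Averaging (4) over keys shows that the expected total reward in this game is at least $T/2-(\alpha T+A+1)$. By (11), this means that
$$\frac1K\sum_x\mathbb E_0V_x\le T\kappa q+\frac{8m(\alpha T+A+1)}{K\theta}.$$
By Markov's inequality and (10), some arm $x$ has both of the following properties:

* $\mathbb E_0V_x$ is at most three times this bound;
* $E_x\Phi\le12\kappa(p+Kq)$.

For this arm, (13), (9) and $\theta\le1/B$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\lesssim\kappa+m/\log^3T=o(1).$$

Put $\Delta=\theta\kappa p/8$. Since $m\to\infty$ and $Kq=o(p)$, equation (12) gives $\mu(x)=1/2+(1-o(1))\Delta$ in the MDPs built from $G_x$. Also, by (9),
$$T\Delta\gtrsim M/\log^{3/2}T\ge\sqrt T\log^{3/2}T.$$

Under $\mathbb P_0$, every conditional reward mean is at most $1/2+\theta K\kappa q/(8m)$, which is $1/2+o(\Delta)$. By Azuma–Hoeffding, the event
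$$\sum_tr_t\le T/2+T\Delta/4$$
has $\mathbb P_0$-probability $1-o(1)$. By Pinsker's inequality, it also has $\mathbb P_x$-probability $1-o(1)$. On this event, the regret in the MDPs built from $G_x$ is at least $T\Delta/2$. For large $T$ this exceeds $\Pi_0/\log^5T$. Choosing a key completes the proof. ∎

### D.5 Proof of Theorem 10

Take $B=1$, so that $M=T^{1/(1+\lambda)}$. Take $K=T$ and $G_0=0$. Label the $T+1$ arms by distinct vertices of $\{0,1\}^d$. Assumption 8 then holds with $D=1$ and Lipschitz constant $1$.

Whether a window is marked depends only on the contexts. So (10) gives $K^{-1}\sum_x\mathbb E_0V_x\le\kappa m$ for every learner. By (13), some arm $x$ satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\lesssim\kappa\theta^2(Tq+\log^2T)=o(1).$$
Here we used (9) and the fact that $\theta=\gamma^h$ is polynomially small in $T$.

Again put $\Delta=\theta\kappa p/8$. Since $q=o(p)$, equation (12) gives $\mu(x)=1/2+(1-o(1))\Delta$. By (9),
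$$T\Delta\gtrsim T^{1/(1+\lambda)}/\log^{3/2}T.$$
Under $\mathbb P_0$ the rewards are fair coins. The argument at the end of D.4 now gives regret at least $T\Delta/2$ with probability $1-o(1)$. This proves the first claim.

For the second claim, turn the procedure into a learner that plays $\hat\pi$ during the last $\lceil T/2\rceil$ steps, and choose $x$ for this learner as above. The same comparison shows that its average reward over these steps is at most $1/2+\Delta/4$, with probability $1-o(1)$ on average over keys.

For every key, Lemma 5 and Azuma–Hoeffding show that this average is at least $\mu(\hat\pi)-\Delta/4$ with probability $1-o(1)$. Hence, for some key, with probability at least $1/2$,
$$\mu^\star-\mu(\hat\pi)\ge\Delta/3\ge T^{-\lambda/(1+\lambda)}/\log^2T.\qquad∎$$
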